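# First Errors and the Grue Scale: A Short Proof of Kelly's Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's grue scale records which problems in two infinite hierarchies are solved by six iterated belief revision operators, and with what least revision parameter. This paper gives a short, self-contained proof of the whole classification. The principal positive results come from one induction, in which a refuted world is paired with the world obtained by correcting its first error. The negative results come from a single comparison of worlds that agree about the future. Transfinite ranks are allowed throughout. One entry of the scale turns out to need a proviso: it is correct if the worlds are Boolean or the ranks are finite, and false if neither is required.

## 0.1 Introduction

An agent who revises a ranking of possible worlds need not discard the worlds her evidence refutes. She may only demote them. Later revisions can then bring a refuted world back into belief, so that she forgets what she has seen. How far must refuted worlds be demoted if she is to converge to the whole truth?

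Kelly (1999) answered this question for six operators on two hierarchies of problems built from Goodman's "grue" operation. His most striking finding concerns the operators of Spohn (1988) and of Darwiche and Pearl (1997). With parameter 1, neither can identify all the binary sequences that switch value at most twice. With parameter 2, both identify all those that switch finitely often.

Later work has studied conditioning, lexicographic revision and minimal revision on more general spaces (Baltag, Gierasimczuk and Smets 2019; Baccini, Christoff, Gierasimczuk and Verbrugge 2025). That work concerns plausibility orders rather than numerical parameters, and I know of no proof of the classification besides Kelly's.

His argument for Spohn's operator derives a formula for the rank of every world at every stage, and then finds its zeros by a long case analysis. He treats the Darwiche–Pearl operator through a general completeness theorem, and the second hierarchy by two further inductions.

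The purpose of this paper is to show that the ranks of previously refuted worlds need not be computed. Suppose that $y$ makes its first error at position $k$, and let $x$ be $y$ with that one outcome corrected. Every later datum treats $x$ and $y$ alike. So if the revision at $k$ puts $y$ above $x$, then $y$ stays above $x$ and is never believed again, even if $x$ is later refuted too. Correcting one outcome changes the number of subsequent switches by one, which is why parameter 2 is enough. This observation replaces all four of the arguments just mentioned. The remaining entries take a paragraph or two each, and no earlier result is assumed.

## 0.2 Rankings and Revision Operators

The framework is Kelly's. A *world*, or *data stream*, is an infinite sequence of natural numbers, indexed from 0. Let $U$ be the set of all worlds and $B$ the set of Boolean ones. An *epistemic state* is a partial, ordinal-valued function $r$ on $U$. Call $r(x)$ the *rank* of $x$. The *belief state* is $b(r)=r^{-1}(0)$.

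For ordinals $\beta\le\gamma$, let $-\beta+\gamma$ be the unique $\delta$ such that $\beta+\delta=\gamma$. For $x\in E\cap\mathrm{dom}(r)$, put

$$r(x|E)=-\min\{r(y):y\in E\cap\mathrm{dom}(r)\}+r(x).$$

Say that an input $E\subseteq U$ *confirms* the worlds of $\mathrm{dom}(r)$ that lie in $E$ and *refutes* the rest, whatever earlier inputs did to them.

**Definition 1 (the operators)** Let $\alpha$ be an ordinal. Each of the following operators gives a confirmed world $x$ the new rank $r(x|E)$.

| operator | new rank of a refuted world $x$ |
|---|---|
| conditioning, $*_C$ | undefined |
| lexicographic, $*_L$ | $\beta+r(x\vert U-E)$, where $\beta$ is the least ordinal above all the $r(y\vert E)$ |
| all to $\alpha$, $*_{A,\alpha}$ | $\alpha$ |
| Jeffrey (Spohn), $*_{J,\alpha}$ | $r(x\vert U-E)+\alpha$ |
| ratchet (Darwiche–Pearl), $*_{R,\alpha}$ | $r(x)+\alpha$ |

The minimal operator $*_M$ sends the confirmed worlds of least rank to 0 and gives every other world $x$ the rank $r(x)+1$.

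## 0.3 Identification and Two Properties of Revision

Write $e|k$ for $(e(0),\dots,e(k-1))$ and $[k,a]$ for $\{x\in U:x(k)=a\}$. Fix an operator $*$ and an initial state $r$. For a sequence $\sigma$ of length $k$, let $r_\sigma$ be the result of revising $r$ successively by $[0,\sigma(0)],\dots,[k-1,\sigma(k-1)]$. Thus $r_{e|k}$ is the state at *stage* $k$ when $e$ is true.

**Definition 2 (identification)** The pair $(r,*)$ *identifies* $e$ if $b(r_{e|k})=\{e\}$ for all sufficiently large $k$. It identifies $K\subseteq U$ if it identifies each member of $K$. The operator $*$ identifies $K$ if some pair $(r,*)$ does.

The domain of a successful $r$ must include $K$, but it may be larger.

**Proposition 1 (confirmed worlds)** *Suppose that the input confirms some world. Each operator preserves the order of the confirmed worlds, including ties, and sends the least of them to rank 0. Unless $\alpha=0$, no other world receives rank 0, so a belief state $\{e\}$ persists if $e$ is true.*

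Proof: Inspect definition 1, noting that $\gamma\mapsto-\beta+\gamma$ and $\gamma\mapsto\gamma+1$ are strictly increasing. $\dashv$

**Proposition 2 (tail comparison)** *Let $*$ be any of the operators except $*_C$, and let $y\in\mathrm{dom}(r)$ differ from $x$. Suppose that $k\le l$, that $b(r_{x|l})=\{x\}$, and that $y(i)=x(i)$ for $k\le i<l$. Then*

$$r_{x|k}(x)<r_{x|k}(y).$$

*In particular, this inequality holds if $(r,*)$ identifies $x$ and $y$ agrees with $x$ from position $k$ on.*

Proof: At stage $l$, $x$ is strictly below $y$. The inputs between stages $k$ and $l$ confirm both worlds, so they did not alter their order. $\dashv$

## 0.4 The Two Hierarchies

A *grue operation* reverses all the outcomes of a Boolean stream from some position on. Given $e_0\in B$, let $G^n(e_0)$ consist of the streams obtained from $e_0$ by at most $n$ grue operations. Let $G^n_{\rm even}(e_0)$ consist of those obtained by an even number, at most $2n$. The superscript $\omega$ denotes the union over all finite $n$.

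Interchanging the outcomes 0 and 1 at each position where $e_0$ has a 1 commutes with grue operations and with revision. So we may assume that $e_0=0^\infty$ and drop it from the notation.

Call position $i$ a *switch* of $x\in B$ if $x(i)\ne x(i-1)$, where $x(-1)=0$. Then $G^n$ consists of the streams with at most $n$ switches, and $G^n_{\rm even}$ of those with $0,2,\dots,2n$ switches. In particular, $G^\omega_{\rm even}$ consists of the streams with finitely many ones.

## 0.5 The Main Result

**Proposition 3 (the grue scale; Kelly's proposition 12)** *In figure 1, "yes" and "no" say whether the operator identifies the problem. An operator with a parameter identifies the problem if and only if $\alpha$ is at least the ordinal shown.*

*The unstarred entries hold with no restriction on initial states. All the entries hold if initial states are required to have domain included in $B$, with arbitrary ordinal ranks. They also all hold if initial states are required to have finite ranks, with arbitrary domain. If neither is required, the starred entry is 1.*

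| problem | $M$ | $A,\alpha$ | $J,\alpha$ | $R,\alpha$ | $L$ | $C$ |
|---|---|---|---|---|---|---|
| $G^\omega$ | no | $\omega$ | 2 | 2 | yes | yes |
| $G^n,\ 2\le n<\omega$ | no | $n+1$ | 2 | 2 | yes | yes |
| $G^1$ | no | 2 | $2^\star$ | 1 | yes | yes |
| $G^\omega_{\rm even}$ | no | $\omega$ | 1 | 1 | yes | yes |
| $G^n_{\rm even},\ 1\le n<\omega$ | no | $n+1$ | 1 | 1 | yes | yes |
| $G^0=G^0_{\rm even}$ | yes | 0 | 0 | 0 | yes | yes |

Figure 1: Proposition 3

Proof: For the last row, give $0^\infty$ rank 0 and rank nothing else. For the other rows, note that success on a problem implies success on its subsets.

Success is proved in Appendix I. Proposition 5 covers $C$, $L$ and $A$, and also $J$ and $R$ with infinite $\alpha$. Propositions 6 and 7.1 cover $J$ and $R$ with finite $\alpha$. All the initial states used there are Boolean and have finite ranks. Proposition 7.2 gives the unrestricted value of the starred entry.

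Failure is proved in Appendix II: for $J$ and $R$ in propositions 8 and 11, for $A$ in proposition 9, and for $M$ in proposition 10. Only proposition 11 restricts the initial state. $\dashv$

So when the possible worlds are the Boolean streams, the table holds exactly as Kelly states it. His proof of the starred entry (his proposition 28.2) takes complements in $B$, which suggests that this is the intended reading. That proof also relies on a rank being unchanged when 1 is subtracted and then added, whereas $(-1+\omega)+1=\omega+1$. Proposition 11 supplies the step needed for transfinite ranks.

The failures with $\alpha\ge1$, and those of $*_M$, are instances of what Kelly calls *inductive amnesia*: memory and prediction can each be had, though not from the same initial state.

**Proposition 4 (memory or prediction)** *Unless $\alpha=0$, each operator has an initial state from which its beliefs on $G^\omega$ are always consistent and entail the past data. It has another from which they are eventually consistent and entail the future data.*

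Proof: Apply proposition 1. If all of $B$ starts at rank 0, then $b(r_{e|k})$ is the set of Boolean extensions of $e|k$. If only $0^\infty$ and $1^\infty$ are ranked, the agent believes the constant stream that matches the latest datum, and every member of $G^\omega$ is eventually constant. $\dashv$

## 0.6 Conclusion

Both sides of the grue scale turn on pairs of worlds with the same future. A successful agent must rank such a pair correctly by the time their last difference has been observed, since later true data cannot help. This yields the lower bounds. Conversely, the Jeffrey and ratchet operators with finite ranks and finite $\alpha$ never disturb such a pair afterward. One correct comparison, made at a world's first error, therefore excludes that world from belief for good.

## 0.7 Acknowledgements

The classification is Kelly's, as are the rankings by switches and by ones, the argument for proposition 5, the two-world state in proposition 4, and the state in proposition 7.1. The two invariants in proposition 6 correspond to parts 2 and 3 of his proposition 19.

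Proposition 2 isolates the use he makes of "positive order-invariance" in his negative proofs. Proposition 9 condenses his stacking argument, and the use of descending chains in propositions 10 and 11 is also his. He credits Oliver Schulte with the strategy for defeating $*_{R,1}$, which proposition 8.2 recasts as an induction. Preservation of order among confirmed worlds, and among refuted worlds, is the content of the first two postulates of Darwiche and Pearl (1997).

What I believe to be new is the first-error argument in proposition 6, the common treatment of both hierarchies in proposition 10, and the transfinite analysis in propositions 7.2 and 11.

## 0.8 Bibliography

Edoardo Baccini, Zoé Christoff, Nina Gierasimczuk and Rineke Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

Alexandru Baltag, Nina Gierasimczuk and Sonja Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

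Adnan Darwiche and Judea Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

Kevin T. Kelly (1999) "Iterated Belief Revision, Reliability, and Inductive Amnesia", *Erkenntnis* 50. Proposition numbers and comments on proofs refer to the version dated September 24, 2001.

Wolfgang Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. L. Harper and B. Skyrms, Dordrecht: Kluwer.

## 0.9 Appendix I: Positive Results

**Proposition 5 (large demotions)** *Let $K$ be a problem in either hierarchy. Let $\ell(x)$ be the number of switches of $x$, halved in the case of the even hierarchy. Then $*_C$ and $*_L$ identify $K$. So do $*_{A,\alpha}$, $*_{J,\alpha}$ and $*_{R,\alpha}$, provided that $\alpha>\ell(x)$ for all $x\in K$.*

Proof: Let $r=\ell$, with domain $K$, and let $e\in K$ be true. The rank of $e$ never rises. Hence each revision either deletes the worlds it refutes or puts them strictly above $e$. By proposition 1, they stay above $e$ between refutations.

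Once all the switches of $e$ have been read, any other world that has never been refuted has those switches and more. So it began above $e$ and is still there. Thus $e$ is the unique world of least rank, and that rank is 0. $\dashv$

**Proposition 6 (first errors)** *Let $\alpha$ be finite. Both $*_{J,\alpha}$ and $*_{R,\alpha}$ identify $G^\omega$ if $\alpha\ge2$, and $G^\omega_{\rm even}$ if $\alpha\ge1$.*

Proof: Let $K$ be the problem in question. If $K=G^\omega$, a *surprise* of $x$ is a switch. If $K=G^\omega_{\rm even}$, it is a position at which $x$ has a 1. In both cases $K$ consists of the Boolean streams with finitely many surprises. Given $x|k$, exactly one of the two values of $x(k)$ makes $k$ a surprise.

Let $s_k(x)$ count the surprises of $x$ at positions $\ge k$. Reversing the single outcome $x(k)$ keeps $x$ in $K$. It changes $s_{k+1}(x)$ by one in the first case and not at all in the second. So:

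(i) If $x,y\in K$ differ only at $k$, then $s_{k+1}(x)<s_{k+1}(y)+\alpha$.

Let $r=s_0$, with domain $K$. Fix $e\in K$ and write $r_k$ for $r_{e|k}$. All ranks remain finite. We prove by induction on $k$ that, for $x,y\in K$:

(a) If $x|k=e|k$, then $r_k(x)=s_k(x)$.

(b) If $y|k\ne e|k$, then $r_l(y)>0$ for all $l\ge k$.

Both are trivial for $k=0$. Assume them for $k$. Exactly two worlds extend $e|k$ and have no surprise after position $k$, one for each outcome at $k$. By (a), the one with a surprise at $k$ has rank 1 and the other has rank 0. By (a) and (b), no further world has rank 0. So each of the two has least rank among all the worlds sharing its outcome at $k$. For any $x\in K$ extending $e|k$, conditioning on $[k,x(k)]$ therefore subtracts 1 if $k$ is a surprise of $x$, and 0 otherwise. That is:

(ii) If $x|k=e|k$, then $r_k(x\,|\,[k,x(k)])=s_{k+1}(x)$.

Taking $x(k)=e(k)$ gives (a) for $k+1$.

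For (b), we need only consider a world $y$ whose first disagreement with $e$ is at $k$. Let $x$ be $y$ with that outcome corrected. The ratchet gives a refuted world at least the rank that the Jeffrey operator gives it. So for either operator, (ii) and (i) yield

$$r_{k+1}(y)\ \ge\ s_{k+1}(y)+\alpha\ >\ s_{k+1}(x)\ =\ r_{k+1}(x).$$

Every later input confirms both $x$ and $y$ or refutes both, and so shifts their ranks by the same integer. Hence $r_l(y)>r_l(x)\ge0$ for all $l\ge k+1$. This completes the induction.

When $k$ is beyond the last surprise of $e$, (a) and (b) give $b(r_k)=\{e\}$. $\dashv$

From now on let $v_j=0^j1^\infty$, so that $G^1=\{0^\infty,v_0,v_1,\dots\}$.

**Proposition 7 (one switch)**

1. *$*_{R,1}$ identifies $G^1$.*
2. *$*_{J,1}$ identifies $G^1$ from an initial state with transfinite ranks and one non-Boolean world.*

Proof: Give $0^\infty$ rank 0 and every $v_j$ rank $c$, where $c=1$ in (1) and $c=\omega$ in (2). In (2), also give the constant stream $2^\infty$ rank 1.

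While zeros are read, confirmed worlds do not move and each refuted $v_j$ rises by exactly one. In (1) this is immediate. In (2), $2^\infty$ is always the least refuted world, so it stays at rank 1, and a refuted $v_j$ moves from $\omega+i$ to $(-1+(\omega+i))+1=\omega+i+1$. Thus $0^\infty$ is identified.

If the first 1 arrives at position $k$, it confirms just the $v_j$ with $j\le k$, whose ranks are then $c+(k-j)$. The unique least of these is $v_k$. By proposition 1, the belief state along $v_k$ is $\{v_k\}$ from then on. $\dashv$

## 0.10 Appendix II: Negative Results

In each proof, suppose that $(r,*)$ identifies the problem $K$ in question. Then $K\subseteq\mathrm{dom}(r)$, and we may fix $N$ such that

$$b(r_{0^k})=\{0^\infty\}\quad\text{for all }k\ge N.$$

**Proposition 8 (small demotions)**

1. *Neither $*_{J,0}$ nor $*_{R,0}$ identifies $G^1$ or $G^1_{\rm even}$.*
2. *Neither $*_{J,1}$ nor $*_{R,1}$ identifies $G^2$.*

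Proof: Both operators send a refuted world of rank 0 to rank $\alpha$.

(1) After $0^N$, the world $0^\infty$ keeps rank 0 whatever is read. So no other extension of $0^N$ is identified, although $K$ contains one.

(2) For $k\ge N$, let $u_k=(v_N|k)0^\infty$, which lies in $G^2$. We show by induction that $r_{v_N|k}(u_k)=0$, so that $v_N$ is not identified. This holds for $k=N$, since $u_N=0^\infty$. If it holds for $k$, the next datum of $v_N$ refutes $u_k$ and sends it to rank 1. Now $u_{k+1}$ extends $v_N|(k+1)$ and differs from $u_k$ only at $k$. By proposition 2,

$$r_{v_N|(k+1)}(u_{k+1})<r_{v_N|(k+1)}(u_k)=1.\qquad\dashv$$

**Proposition 9 (all to $\alpha$)** *If $1\le n<\omega$ and $*_{A,\alpha}$ identifies $G^n$ or $G^n_{\rm even}$, then $\alpha>n$. Hence $G^\omega$ and $G^\omega_{\rm even}$ require $\alpha\ge\omega$.*

Proof: Define $x_0,\dots,x_n\in K$, starting with $x_0=0^\infty$. Given $x_i$, choose $l>N$ beyond all its switches such that $b(r_{x_i|l})=\{x_i\}$. Obtain $x_{i+1}$ by adding a switch at $l$, and another at $l+1$ in the even case. All these worlds extend $0^{N+1}$, and proposition 2 gives $r_{0^N}(x_i)<r_{0^N}(x_{i+1})$. Hence $r_{0^N}(x_n)\ge n$.

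Let the first switch of $x_n$ be at $k+1$, so that $k\ge N$. Moving that switch to $k$ gives a world $y\in K$ that differs from $x_n$ only at $k$. The zeros at positions $N,\dots,k$ leave the rank of $x_n$ unchanged, since they confirm both it and a world of rank 0. The last of them refutes $y$. By proposition 2,

$$n\le r_{0^{k+1}}(x_n)<r_{0^{k+1}}(y)=\alpha.\qquad\dashv$$

**Proposition 10 (minimal revision)** *$*_M$ identifies neither $G^1$ nor $G^1_{\rm even}$.*

Proof: From stage $N$ on, each zero adds one to the rank of every world except $0^\infty$. So the states $r_{0^k}$ with $k\ge N$ all order the worlds as $\rho=r_{0^N}$ does.

Let $t=1$ for $G^1$ and $t=0$ for $G^1_{\rm even}$. For $k\ge N$, the worlds

$$x_k=0^k\,0\,1\,t^\infty,\qquad y_k=0^k\,1\,1\,t^\infty$$

lie in $K$ and differ only at $k$. By proposition 2, $x_k$ is strictly below $y_k$ after $0^k0$, so $\rho(x_k)<\rho(y_k)$. By the same proposition, $y_k$ is strictly below $x_k$ after $0^k1$.

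The input $[k,1]$ therefore reverses their order. This requires $y_k$ to have least rank in $[k,1]$, since otherwise both ranks would rise by one. Applying this conclusion to $k+1$, and noting that $x_k\in[k+1,1]$, we obtain

$$\rho(y_{k+1})\le\rho(x_k)<\rho(y_k)\quad\text{for all }k\ge N.$$

This is an infinite descending chain of ordinals. $\dashv$

**Proposition 11 (the starred entry)** *If $r$ has only finite ranks, or if $\mathrm{dom}(r)\subseteq B$, then $(r,*_{J,1})$ does not identify $G^1$.*

Proof: Let $a_k=r_{0^k}(v_k)$. By proposition 2:

(i) $a_k<r_{0^k}(v_j)$ whenever $j<k$.

Suppose that $a_k$ is finite for some $k\ge N$. The next zero refutes $v_k$, and refutes only worlds of positive rank. So the revision subtracts at least 1 from $a_k$ before adding 1. By (i), $a_{k+1}<r_{0^{k+1}}(v_k)\le a_k$. Repeating this gives an infinite descending chain. It therefore suffices to find one finite $a_k$ with $k\ge N$. If $r$ has only finite ranks, $a_N$ will do.

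Suppose instead that $\mathrm{dom}(r)\subseteq B$. Write each ordinal as $\beta=\beta^\circ+m$, with $\beta^\circ$ zero or a limit and $m$ finite. The map $\beta\mapsto\beta^\circ$ is nondecreasing, and

$$(-\beta+\gamma)^\circ=-\beta^\circ+\gamma^\circ\quad\text{for }\beta\le\gamma.$$

Indeed, both sides are 0 if $\beta^\circ=\gamma^\circ$. Otherwise $\gamma^\circ=\beta^\circ+\delta=\beta+\delta$ for a limit $\delta$, and both sides are $\delta$.

Since all the ranked worlds are Boolean, revising a state $q$ by a Boolean datum at position $k$ gives $x$ the rank $q(x\,|\,[k,x(k)])$, plus 1 if $x$ is refuted. So the new state $q'$ satisfies

$$q'(x)^\circ=-\min\{q(y)^\circ:y\in\mathrm{dom}(q),\ y(k)=x(k)\}+q(x)^\circ,$$

whichever datum is read. By induction, $r_\sigma(x)^\circ$ is the same for all Boolean $\sigma$ of a given length.

Since $v_N$ is identified, $r_{v_N|k}(v_N)=0$ for some $k>N$. Hence $r_{0^k}(v_N)$ is finite, and by (i) so is $a_k$. $\dashv$
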